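# A short proof of the long-step iteration bound for quadratic programming in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short elementary proof of the Faybusovich–Moore bound on the number of damped Newton steps in the long-step barrier method. The setting is theirs: a strongly convex quadratic objective on a Hilbert space, finitely many linear inequalities, and an approximately centered starting point. The number of outer iterations is rounded up to an integer. The proof rests on one algebraic identity and gives smaller constants. It does not use the central trajectory, quadratic convergence or self-concordance. The same constants are obtained for finitely many convex quadratic inequalities.

## 1 Introduction

Long-step logarithmic barrier methods were analyzed for linear programming by Roos and Vial ([10]) and Gonzaga ([6]), and for convex quadratic programming by Anstreicher, den Hertog, Roos and Terlaky ([1]; see also [2], [7]). Faybusovich and Moore ([4], Theorem 3.3) carried the iteration bound over to a Hilbert space. Their argument constructs the central trajectory and studies the primal and dual objectives along it. It then establishes quadratic convergence of Newton's method and compares the barrier and objective values at an iterate with those on the trajectory. Self-concordance ([9]) gives bounds of the same form for wider classes of problems, again through comparison with the trajectory (see e.g. [5], Section 2).

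The shortest argument of this kind known to us is the duality estimate of Boyd and Vandenberghe ([3], Section 11.5). It assumes that each outer iteration starts exactly on the trajectory, so it yields the theorem only after comparison estimates are added. Here we apply it directly at the inexact point, with the multipliers supplied by Newton's equation. The errors combine into two explicit terms, and no comparison with the trajectory is needed. The whole proof consists of Lemma 2.1, Propositions 2.1 and 3.1, and a count.

Several ingredients are classical. The multipliers given by a Newton step appear in [3], Exercise 11.9, and are treated for linear programs in [11], along with the dual lower bound for the barrier function. Nemirovski ([8]) uses dual bounds obtained from Newton directions to control long steps. Proposition 3.1 and its power series proof are standard (see e.g. [7]). Our contribution is the combination in Proposition 2.1, which replaces the rest of the analysis, and its extension to quadratic constraints, for which [4] appeals to self-concordance. Beyond calculus, the proofs use only the Riesz representation theorem.

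## 2 Newton's equation, multipliers and gap estimates

Let $X$ be a closed subspace of a real Hilbert space $H$. Let $m\ge1$, $a_0,\dots,a_m\in H$ and $b_1,\dots,b_m\in\mathbb R$. For an operator $A$ write $A[h]=\langle Ah,h\rangle$. Let $Q$ be bounded, symmetric and strictly positive, that is, $Q[h]\ge c\|h\|^2$ for some $c>0$. The problem is

$$f(x)=\langle a_0,x\rangle+\tfrac12Q[x]\to\min, \tag{1}$$

$$x\in X,\qquad s_i(x):=b_i-\langle a_i,x\rangle\ge0,\quad i=1,\dots,m. \tag{2}$$

Let $P$ be the feasible set and $f^*=\inf_Pf$. The set $\operatorname{int}(P)$ of points of $X$ at which all $s_i$ are positive is assumed nonempty. Sums without limits run over $i=1,\dots,m$. For $\beta>0$ put

$$f_\beta(x)=\beta f(x)-\sum\ln s_i(x),\qquad x\in\operatorname{int}(P).$$

Fix $\beta>0$ and $x\in\operatorname{int}(P)$. The Hessian $D^2f_\beta(x)$ is an inner product on $X$ equivalent to the given one. By the Riesz theorem there is a unique *Newton direction* $p=p_\beta(x)\in X$ such that $Df_\beta(x)h+D^2f_\beta(x)(p,h)=0$ for all $h\in X$. Set

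$$u_i=\frac{\langle a_i,p\rangle}{s_i(x)},\qquad q=\beta Q[p].$$

Newton's equation then reads

$$\beta\langle a_0+Qx,h\rangle+\beta\langle Qp,h\rangle+\sum(1+u_i)\frac{\langle a_i,h\rangle}{s_i(x)}=0,\qquad h\in X. \tag{3}$$

The *Newton decrement* $\delta=\delta_\beta(x)\ge0$ is defined by

$$\delta^2=D^2f_\beta(x)(p,p)=q+\sum u_i^2. \tag{4}$$

**Lemma 2.1** *Let $y\in X$ and $r_i=s_i(y)/s_i(x)$. Then*

$$\beta\big(f(x)-f(y)\big)=\sum(1+u_i)(1-r_i)+\frac q2-\frac\beta2\,Q[y-x-p]. \tag{5}$$

**Proof:** Put $h=y-x$, so that $\langle a_i,h\rangle/s_i(x)=1-r_i$. The left side of (5) is $-\beta\langle a_0+Qx,h\rangle-\frac\beta2Q[h]$. By (3) it equals

$$\sum(1+u_i)(1-r_i)+\beta\langle Qp,h\rangle-\tfrac\beta2Q[h].$$

Now complete the square. ∎

For $\theta\ge0$ define

$$\Delta(\theta)=\frac14+\frac{\theta\sqrt m}{2}+m\big(\theta-\ln(1+\theta)\big).$$

**Proposition 2.1** *Suppose that $\delta_\beta(x)\le\frac12$ and $\theta\ge0$. Then*

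$$f(x)-f(y)\le\frac{m+\sqrt m/2}{\beta}\qquad\text{for all }y\in P, \tag{6}$$

$$f_{(1+\theta)\beta}(x)-f_{(1+\theta)\beta}(y)\le\Delta(\theta)\qquad\text{for all }y\in\operatorname{int}(P). \tag{7}$$

**Proof:** Put $\sigma=q+\sum u_i$. Since $u_i\le\sqrt m\,u_i^2+1/(4\sqrt m)$, we have

$$\sigma\le\sqrt m\,\big(\delta^2+\tfrac14\big)\le\tfrac12\sqrt m .$$

Dropping the last term of (5) and using $q/2\le q$ gives

$$\beta\big(f(x)-f(y)\big)\le m+\sigma-\sum(1+u_i)r_i. \tag{8}$$

Here $|u_i|\le\frac12$ by (4), and $r_i\ge0$ for $y\in P$. This proves (6).

Now let $y\in\operatorname{int}(P)$ and $\kappa=1+\theta$. We have $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$, because the difference vanishes at $0$ and has derivative $u(1+2u)/(1+u)$. Combining this with $\ln z\le z-1$ at $z=\kappa(1+u_i)r_i$, we get

$$\ln r_i\le\kappa(1+u_i)r_i-1-\ln\kappa-u_i+u_i^2.$$

Add these $m$ inequalities to $\kappa$ times (8). The left sides add up to $f_{\kappa\beta}(x)-f_{\kappa\beta}(y)$, and on the right the terms containing $r_i$ cancel:

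$$
\begin{aligned}
f_{\kappa\beta}(x)-f_{\kappa\beta}(y)&\le\kappa(m+\sigma)-m-m\ln\kappa-\sum u_i+\sum u_i^2\\
&=m(\theta-\ln\kappa)+\theta\sigma+\delta^2\;\le\;\Delta(\theta).\qquad∎
\end{aligned}
$$

**Remark 1** Inequality (8) is a form of weak duality for the multipliers $\lambda_i=(1+u_i)/(\beta s_i(x))$. For $p=0$ the last computation is the exact-centering estimate of [3]. The cost of inexact centering is the term $\theta\sigma+\delta^2$.

## 3 The Long-Step Algorithm and Its Iteration Bound

The same identity shows how much a damped Newton step gains.

**Proposition 3.1** *Let $x\in\operatorname{int}(P)$, $p=p_\beta(x)$, $\delta=\delta_\beta(x)$ and $t=1/(1+\delta)$. Then $x+tp\in\operatorname{int}(P)$ and*

$$f_\beta(x)-f_\beta(x+tp)\ge\delta-\ln(1+\delta). \tag{9}$$

**Proof:** For $y=x+tp$ we have $r_i=1-tu_i$ and $|tu_i|\le t\delta<1$, so $y\in\operatorname{int}(P)$. By (4) and (5),

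$$f_\beta(x)-f_\beta(y)=t\delta^2-\frac{t^2q}2+\sum\big(tu_i+\ln(1-tu_i)\big). \tag{10}$$

Expand the logarithms in powers of $t$. Since $q+\sum u_i^2=\delta^2$ and $\sum u_i^j\le\delta^j$ for $j\ge3$, the right side is at least

$$t\delta^2-\sum_{j\ge2}\frac{(t\delta)^j}{j}=t\delta^2+t\delta+\ln(1-t\delta)=\delta-\ln(1+\delta).\qquad∎$$

The algorithm of [4] takes as input $\theta>0$, $\beta_0>0$ and $x_0\in\operatorname{int}(P)$ with $\delta_{\beta_0}(x_0)\le\frac12$. Put $\beta_k=(1+\theta)^k\beta_0$. An *outer iteration* sets $x=x_k$ and $\beta=\beta_{k+1}$. As long as $\delta_\beta(x)>\frac12$, it performs the *inner (Newton) iteration*

$$x\leftarrow x+\frac{p_\beta(x)}{1+\delta_\beta(x)}.$$

The final point is $x_{k+1}$. Any line search in $\operatorname{int}(P)$ that decreases $f_\beta$ at least as much may replace this step.

The following theorems refer to this algorithm. Given $\epsilon>0$, put

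$$L'=\frac{\ln\big(3m/(2\epsilon\beta_0)\big)}{\ln(1+\theta)},\qquad L=\frac{\ln\big(4m/(\epsilon\beta_0)\big)}{\ln(1+\theta)}>L'.$$

**Theorem 3.1** *If $k\ge L'$, and in particular if $k\ge L$, then $f(x_k)-f^*\le\epsilon$.*

**Proof:** By (6), $f(x_k)-f^*\le3m/(2\beta_k)\le\epsilon$. ∎

**Theorem 3.2** *Every outer iteration terminates after at most $11\Delta(\theta)$ inner iterations, and*

$$11\Delta(\theta)\le\frac{11}4+11\theta\left(\frac{\sqrt m}2+\frac{\theta m}{1+\theta}\right). \tag{11}$$

**Proof:** The function $\delta-\ln(1+\delta)$ is increasing. So by (9) each inner iteration lowers $f_{\beta_{k+1}}$ by at least $\frac12-\ln\frac32>\frac1{11}$. By (7), applied at $x_k$ with $\beta=\beta_k$, any number of these iterations together lower it by at most $\Delta(\theta)$. Inequality (11) follows from $\ln(1+\theta)\ge\theta/(1+\theta)$. ∎

The main result follows.

**Theorem 3.3** *Let $N=\max\{0,\lceil L'\rceil\}$. The algorithm reaches the point $x_N$, which satisfies $f(x_N)-f^*\le\epsilon$, in at most $11N\Delta(\theta)$ Newton iterations. If $L>0$, the total number of Newton iterations is at most*

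$$\left\lceil\frac{\ln\big(4m/(\epsilon\beta_0)\big)}{\ln(1+\theta)}\right\rceil\left(\frac{11}4+11\theta\Big(\frac{\sqrt m}2+\frac{\theta m}{1+\theta}\Big)\right), \tag{12}$$

*even if the run is continued up to $k=\lceil L\rceil$.*

**Proof:** Theorem 3.1 gives the accuracy. Multiply the bound of Theorem 3.2 by the number of outer iterations. ∎

This proves Theorem 3.3 of [4], whose bound has the form (12) with $\frac{11}3$ in place of $\frac{11}4$ and $\frac32\sqrt m$ in place of $\frac12\sqrt m$. (The coefficient $\frac32$ is poorly legible in our copy of [4]. The comparison holds for any coefficient of at least $\frac12$.) The rest of this section gives two complements.

**Remark 2** The factor $L$ is printed in [4] without rounding. For a run that ends at the first integer $k\ge L$, rounding has to be understood. Take $X=H$, a unit vector $e$, $f(x)=\frac12\|x\|^2$, $m=1$, $s_1(x)=\langle e,x\rangle$, $x_0=e$ and $\beta_0=\theta=1$. Then $\delta_1(e)=0$ and $\delta_2(e)=1/\sqrt3>\frac12$. So a Newton step is taken, although $L\downarrow0$ as $\epsilon\uparrow4$. When the run ends at $k=N$, the rounding can be removed as follows.

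**Corollary 3.1** *Let $L>0$. If $\theta\le\frac53$, an $\epsilon$-optimal point is reached in at most $11L\Delta(\theta)$ Newton iterations. The same holds for every $\theta>0$ if the last update, when there is one, is shortened so that $\beta_N=3m/(2\epsilon)$.*

**Proof:** We may assume $N\ge1$. Put $\ell=\ln(1+\theta)$, so that $L-L'=\ln(8/3)/\ell$. If $\theta\le\frac53$, then $N\le L'+1\le L$.

For the second claim write $L'=N-1+\alpha$ with $0<\alpha\le1$. The shortened update multiplies $\beta$ by $e^{\alpha\ell}$, and (6) still gives accuracy $\epsilon$. The function $\tau\mapsto\Delta(e^\tau-1)$ is convex and equals $\frac14$ at $0$. Hence the last outer iteration takes at most $11(\alpha\Delta(\theta)+\frac14)$ steps, and the total is at most $11(L'\Delta(\theta)+\frac14)$. Finally, $\Delta(\theta)\ge\theta/2\ge\ell/2$ gives $(L-L')\Delta(\theta)\ge\frac12\ln\frac83>\frac14$. ∎

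Quadratic constraints require only a different completion of the square and a factorization.

**Theorem 3.4** *In (2) let $s_i(x)=b_i-\langle a_i,x\rangle-\frac12Q_i[x]$, where the $Q_i$ are bounded, symmetric and positive semidefinite. Define $P$, $f_\beta$, the Newton direction, the decrement and the algorithm with these $s_i$. Then Theorems 3.1–3.3 and Corollary 3.1 hold with the same constants.*

**Proof:** It suffices to prove Propositions 2.1 and 3.1 in this setting. Fix $x\in\operatorname{int}(P)$ and put

$$c_i=\frac{a_i+Q_ix}{s_i(x)},\qquad R_i=\frac{Q_i}{s_i(x)},\qquad A=\beta Q+\sum R_i.$$

Then $D^2f_\beta(x)(h,h)=A[h]+\sum\langle c_i,h\rangle^2$, so $p$ exists as before. Formula (4) holds with $u_i=\langle c_i,p\rangle$ and $q=A[p]$. For $h\in X$ and $y=x+h$, Newton's equation and the ratios $r_i=s_i(y)/s_i(x)$ are

$$\beta\langle a_0+Qx,h\rangle+\langle Ap,h\rangle+\sum(1+u_i)\langle c_i,h\rangle=0,\qquad r_i=1-\langle c_i,h\rangle-\tfrac12R_i[h].$$

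Therefore

$$\beta\big(f(x)-f(y)\big)=\sum(1+u_i)(1-r_i)+\langle Ap,h\rangle-\tfrac12\Big(\beta Q[h]+\sum(1+u_i)R_i[h]\Big).$$

If $\delta\le\frac12$, then $1+u_i\ge\frac12$, and the last two terms together are at most

$$\langle Ap,h\rangle-\tfrac14A[h]=q-A[p-h/2]\le q.$$

This gives (8). The rest of the proof of Proposition 2.1 uses only (4) and (8).

For Proposition 3.1 take $h=tp$. Then

$$r_i=(1-tv_i^+)(1-tv_i^-),\qquad v_i^\pm=\tfrac12\Big(u_i\pm\sqrt{u_i^2+2R_i[p]}\Big).$$

These real numbers satisfy

$$v_i^++v_i^-=u_i,\qquad \delta^2=\beta Q[p]+\sum\big((v_i^+)^2+(v_i^-)^2\big).$$

In particular $|tv_i^\pm|\le t\delta<1$, so $y\in\operatorname{int}(P)$. Newton's equation gives

$$\beta\big(f(x)-f(y)\big)=t\delta^2+t\sum u_i-\tfrac12t^2\beta Q[p].$$

Thus (4) and (10) hold with $\beta Q[p]$ in place of $q$ and the $2m$ numbers $v_i^\pm$ in place of the $u_i$. The same expansion yields (9). ∎

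**Remark 3** If the threshold $\frac12$ in the algorithm is lowered to $\frac13$, as in [5], Proposition 2.1 still applies. Each inner iteration then gains at least $\frac13-\ln\frac43>\frac1{22}$, so all the bounds hold with $22$ in place of $11$. With either threshold, the bound per outer iteration is below the value $\frac{22}3+22\theta\big(\frac52\sqrt m+\frac{\theta m}{1+\theta}\big)$ obtained from self-concordance ([5], Theorem 2.8; compare [4], Theorem 3.4).

## 4 Example

The application in [4] is the control problem

$$\frac12\int_0^T\big(z^{\mathsf T}Wz+w^{\mathsf T}Vw\big)\,d\tau\to\min,\qquad \dot z=Fz+Gw,\quad z(0)=z_0,$$

subject to $m$ inequalities on bounded linear functionals of $(z,w)$. The matrices depend continuously on $\tau\in[0,T]$, and $W$, $V$ are symmetric and positive definite.

Let $H$ be the $L_2$ space of pairs $(z,w)$, and let $X$ consist of the solutions of the differential equation with $z(0)=0$. This subspace is closed, being the graph of the bounded map $w\mapsto z$. Subtracting the uncontrolled motion from $z$ brings the problem to the form (1), (2), up to a constant in the objective. So Theorem 3.3 applies from any starting point with $\delta_{\beta_0}(x_0)\le\frac12$.

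Faybusovich and Moore reduce the Newton step to unconstrained linear-quadratic control and an $m\times m$ linear system. This reduction can also be read off from (3). For $c\in H$ let $Sc$ minimize $\frac12Q[\xi]+\langle c,\xi\rangle$ over $\xi\in X$. With the multipliers of Remark 1, equation (3) says that

$$x+p=Sa_0+\sum\lambda_iSa_i.$$

Substitute this into $\beta s_i(x)^2\lambda_i=s_i(x)+\langle a_i,p\rangle$ and use $\langle a_i,Sa_j\rangle=-\langle QSa_i,Sa_j\rangle$. The result is the positive definite system

$$\beta s_i(x)^2\lambda_i+\sum_{j=1}^m\langle QSa_i,Sa_j\rangle\lambda_j=s_i(x)+\langle a_i,Sa_0-x\rangle,\qquad i=1,\dots,m.$$

The $m+1$ control problems that define $Sa_0,\dots,Sa_m$ do not depend on $x$ or $\beta$, so they are solved only once.

## 5 Concluding Remarks

The iteration bound needs three estimates: the accuracy of an approximately centered point, the barrier gap after $\beta$ is increased, and the gain from one damped step. All three follow from identity (5). Since the comparison point $y$ in Proposition 2.1 is arbitrary, we never need a minimizer of $f$ or $f_\beta$, or the convergence of a sequence in $H$. In Sections 2 and 3, completeness and the strict positivity of $Q$ serve only to solve Newton's equation. The same proofs therefore apply to a positive semidefinite $Q$ whenever that equation is solvable at the iterates.

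## References

[1] K. M. Anstreicher, D. den Hertog, C. Roos and T. Terlaky, A long-step barrier method for convex quadratic programming, *Algorithmica* 10 (1993), 365–382.

[2] K. M. Anstreicher, On long step path following and SUMT for linear and quadratic programming, *SIAM J. Optim.* 6 (1996), 33–46.

[3] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[4] L. Faybusovich and J. B. Moore, A long-step path-following algorithm for the convex quadratic programming problem in a Hilbert space, *Proc. 34th IEEE Conference on Decision and Control*, 1995. Journal version: *J. Optim. Theory Appl.* 95 (1997). Theorem numbers refer to the conference version.

[5] L. Faybusovich and C. Zhou, Long-step path-following algorithm for quantum information theory: some numerical aspects and applications, arXiv:1906.00037.

[6] C. C. Gonzaga, Large step path-following methods for linear programming, Part I: Barrier function method, *SIAM J. Optim.* 1 (1991), 268–279.

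[7] D. den Hertog, *Interior Point Approach to Linear, Quadratic and Convex Programming*, Kluwer, 1994.

[8] A. Nemirovski, *Interior Point Polynomial Time Methods in Convex Programming*, lecture notes, chapter on long-step path-following methods.

[9] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[10] C. Roos and J.-Ph. Vial, Long steps with the logarithmic penalty barrier function in linear programming, in *Economic Decision-Making: Games, Econometrics and Optimisation*, Elsevier, 1990.

[11] L. Vandenberghe, Barrier method, Lecture 14 of the course notes for EE236A, UCLA, Fall 2013–14.
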